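# Error-free retrieval in asymmetric bidirectional associative memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many patterns the smaller layer of a bidirectional associative memory (BAM) can hold without a single error, when the larger layer is allowed to be noisy. For Hebbian weights, layer sizes $N\le\bar N$ and $K$ random pattern pairs, we prove that the answer is governed by the parameter $v=\frac2\pi e^{-N/K}+K/\bar N$. For small $v$, reverberation leaves a fraction $e^{-(1+o(1))/2v}$ of errors on the smaller layer. In a very asymmetric network this is doubly exponentially small in the inverse load. The error-free capacity is therefore asymptotic to $\min\{\bar N/(2\log N),\,N/\log\log N\}$, against $N/(2\log N)$ for the Hopfield model. Below this capacity the network corrects a fixed fraction of worst-case errors in a cue on either layer. Finally, we prove that no choice of the second-layer patterns, of any length and with any real entries independent of the memories, improves on $N/\log\log N$ when $K\le N$. Random binary patterns are optimal even at the next order.

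## I. Introduction

Two notions of storage capacity have accompanied the Hopfield model [1] since its early days. If a small fraction of errors is tolerated, mean-field theory predicts that $N$ neurons store about $0.138N$ random patterns [2], and a linear lower bound was proved by Newman [3]. If no error is tolerated, the capacity falls to $N/(2\log N)$ for a typical pattern and to $N/(4\log N)$ for all patterns at once [4,5]. Komlós and Paturi [6] showed that at loads of this order the dynamics corrects a fixed fraction of arbitrary errors, and Burshtein [7] extended this up to the sharp constants.

The same two notions have been studied for Kosko's bidirectional associative memory [8], in which two layers exchange signals through one Hebbian matrix. Its capacity with errors has been computed by signal-to-noise and replica methods [9–12]. Its error-free capacity is again of order $N/\log N$, as found by Haines and Hecht-Nielsen [13]. That criterion requires both members of a stored pair to be correct. Enlarging the second layer cannot help with it, since each neuron of that layer still has only $N$ inputs.

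Our starting point is the work of Barra, Catania, Decelle and Seoane [14], who followed the phase diagram as the ratio of the layer sizes varies. They found that the capacity with errors tends to $0.497$ patterns per neuron of the smaller layer when the asymmetry is extreme. They also observed that the magnetization of the *larger* layer decreases before the transition is reached. The two layers thus do not share the errors equally, which suggests a question: **can a noisy large layer keep the small layer exactly right, and up to what load?** The question concerns a self-sustained state. The large layer is driven by the small one, so its errors are correlated with the crosstalk of the small layer and are fed back to it.

We show that the answer is $N/\log\log N$ patterns, with Kosko's weights and dynamics unchanged. We determine the threshold for every shape of the network, and prove that the second layer cannot be designed to do better. To our knowledge neither this capacity law nor its optimality has appeared before. The parameter $v$ can be read off from the non-rigorous equations of [9,12,14], as we explain in Sect. IV.

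Much larger capacities are available if the model is changed. Examples use hidden units with thresholds or other activation functions [15–17], exponential interactions between layers [18], or non-Hebbian weights [19]. Our upper bound shows that some such change is necessary.

Sect. II defines the model and Sect. III states the results. Sect. IV explains the mechanism and compares it with the replica symmetric theory, and Sect. V draws conclusions. All proofs are given in the Appendices.

## II. Model

Layer 1 has state $\sigma\in\{-1,1\}^N$ and layer 2 has state $\bar\sigma\in\{-1,1\}^{\bar N}$. The network stores $K$ pairs $(\xi^\mu,\bar\xi^\mu)$ through the weights

$$W_{ij}=\frac1{\sqrt{N\bar N}}\sum_{\mu=1}^K\xi_i^\mu\bar\xi_j^\mu .$$

Unless stated otherwise, all pattern entries are independent uniform signs. The layers are updated alternately at zero temperature:

$$\bar\sigma_j=\operatorname{sgn}\Big(\sum_iW_{ij}\sigma_i\Big),\qquad \sigma_i'=\operatorname{sgn}\Big(\sum_jW_{ij}\bar\sigma_j\Big).\tag{1}$$

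We call the map $\sigma\mapsto\sigma'$ one *reverberation*. We set $\operatorname{sgn}0=1$, which amounts to an infinitesimal external field. Every trajectory reaches a fixed point, because the energy decreases whenever the state changes [8].

The pattern $\xi^\mu$ is **exact** if one reverberation maps it to itself. Equivalently, it is the first layer of a fixed point. Nothing is required of the second layer of that fixed point.

A **$\rho$-cue** for pattern $\mu$ is a state of either layer that differs from the corresponding pattern on at most a fraction $\rho$ of its neurons. The dynamics then starts by updating the other layer. Our statements hold for all cues simultaneously, so the errors may be chosen with full knowledge of the patterns.

## III. Retrieval on the smaller layer

### A. Basic setting

Except in Sect. III C we assume $\sqrt N\le K\le N\le\bar N$. The lower bound on $K$ only excludes loads far below every threshold considered here. Statements made *with high probability* (w.h.p.) have probability tending to one as $N\to\infty$, uniformly in the remaining sizes. Put

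$$a=\frac KN,\qquad \phi(t)=\sqrt{\frac2\pi}\,e^{-t^2/2},\qquad v=\phi(a^{-1/2})^2+\frac K{\bar N}=\frac2\pi e^{-N/K}+\frac K{\bar N}.\tag{2}$$

In terms of the load $\alpha=K/\sqrt{N\bar N}$ and the asymmetry $\gamma=\sqrt{N/\bar N}$ of [14], we have $v=\frac2\pi e^{-\gamma/\alpha}+\alpha\gamma$.

Let $b_j=(\bar\xi_j^\nu)_{\nu\le K}$, and write $\langle\cdot\rangle$ for the average over $j\le\bar N$. If layer 1 has the vector of Mattis overlaps $m\in\mathbb R^K$, then the updated layer 2 has the overlap vector $G(m)$, where

$$G(m)=\langle b\operatorname{sgn}(b\cdot m)\rangle,\qquad F(m)=m\cdot G(m)=\langle|b\cdot m|\rangle .$$

Fix a pattern $\mu$ and set $x_i=(\xi_i^\mu\xi_i^\nu)_{\nu\le K}$. The overlap vector of the state $\xi^\mu$ is

$$m=\frac1N\sum_ix_i=e_\mu+z .$$

The *crosstalk vector* $z$ has $z_\mu=0$, and its other coordinates are independent averages of $N$ signs. From now on $F$ and $G$ without an argument are evaluated at this $m$. A prime on a vector of $\mathbb R^K$ means that its coordinate $\mu$ has been set to zero.

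Up to a positive factor, the field returning to neuron $i$, multiplied by $\xi_i^\mu$, is

$$h_i=x_i\cdot G=F+(x_i-m)\cdot G'.\tag{3}$$

The neuron stays correct if $h_i>0$ and becomes wrong if $h_i<0$.

### B. Error rate and error-free capacity

The first result covers both vanishing loads and the regime of [14], where $\alpha$ and $\gamma$ are fixed.

**Theorem 1.** *There is an absolute constant $\rho>0$ with the following property. For every $\varepsilon\in(0,1)$ there is $v_0>0$ such that, if $v\le v_0$, then w.h.p. every $\rho$-cue for pattern 1 leads to a fixed point whose number $s$ of errors on layer 1 satisfies*

$$\Big\lfloor N\exp\Big(-\frac{1+\varepsilon}{2v}\Big)\Big\rfloor\le s\le N\exp\Big(-\frac{1-\varepsilon}{2v}\Big).$$

Call a pattern **recalled** if it is exact and every $\rho$-cue brings layer 1 to it within $5\log\log N$ reverberations.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. The following statements hold w.h.p.*

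- *(a) If $2v\log N\ge1+\varepsilon$, no pattern is exact.*
- *(b) If $2v\log N\le1-\varepsilon$, all but a fraction $N^{-\varepsilon/4}$ of the patterns are recalled.*
- *(c) If $2v\log(NK)\ge1+\varepsilon$, some pattern is not exact.*
- *(d) If $2v\log(NK)\le1-\varepsilon$, every pattern is recalled.*

Solving for $K$, the capacities for a typical pattern and for all patterns are

$$K_{\rm typ}\sim\min\Big\{\frac{\bar N}{2\log N},\frac N{\log\log N}\Big\},\qquad K_{\rm all}\sim\min\Big\{\frac{\bar N}{4\log N},\frac N{\log\log N}\Big\}.$$

For $\bar N=N$ these are the Hopfield values. They then grow in proportion to the *larger* layer, until $\bar N$ is of order $N\log N/\log\log N$.

*Extremely asymmetric limit.* When $\bar N\gg N\log N/\log\log N$, Theorem 2 also gives the next order:

$$\frac N{K_{\rm typ}}=\log\log N+\log\frac4\pi+o(1),\qquad \frac N{K_{\rm all}}=\log\log N+\log\frac8\pi+o(1).\tag{4}$$

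At these loads the large layer contains many errors. When layer 1 equals $\xi^\mu$, the error fraction on layer 2 is w.h.p. $\Phi(-\sqrt{N/K})+O(N^{-1/5})$, where $\Phi$ is the normal distribution function (Appendix B). At the thresholds (4) this is of order $(\log N\log\log N)^{-1/2}$.

### C. Arbitrary second layers

If only layer 1 is read, the patterns $\bar\xi^\mu$ act as labels that a designer may choose. They could be sparse, graded, orthogonal or correlated, and as long as desired. None of these choices helps.

**Theorem 3.** *Let $K\le N$, let $\bar N$ be arbitrary, and let the $\bar\xi_j^\mu$ be any real numbers chosen independently of the uniform patterns $\xi^\mu$. Fix $\varepsilon>0$. Then w.h.p., uniformly over these choices, the number $k$ of exact patterns is zero or satisfies*

$$\frac kK\cdot\frac2\pi e^{-N/k}\le\frac{1+\varepsilon}{2\log N}.\tag{5}$$

Since $k/K\ge k/N$, this always gives

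$$k\le(1+o(1))\,\frac N{\log\log N}.$$

If all but a fraction $o(1/\log\log N)$ of the patterns are exact, it gives $N/K\ge\log\log N+\log\frac4\pi-o(1)$. By Theorem 2(b), random binary labels attain this bound, including the constant $4/\pi$.

Independence of the labels is needed. The pseudo-inverse rule [19] can be written in the form of Sect. II with labels that depend on $\xi$, and it makes any linearly independent family exact.

## IV. Understanding the mechanism: the large layer as a filter for crosstalk

This section is heuristic and is not used in the proofs. When layer 1 holds $\xi^\mu$, neuron $j$ of layer 2 receives the signal $\bar\xi_j^\mu=\pm1$ and the noise $b_j\cdot z$, of variance $a$. Only neurons whose total field is close to zero respond to a small change of $z$. Their density is proportional to $e^{-1/2a}$, so the crosstalk returns strongly attenuated:

$$G'\approx\phi(a^{-1/2})\,\frac z{|z|}+\zeta .$$

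Here $\zeta$ is the crosstalk vector of $\bar\xi^\mu$ itself, with $|\zeta|^2\approx K/\bar N$. The noise in (3) thus has variance $v$, whereas in the Hopfield model it has variance $a$. As $\bar N\to\infty$, the error fraction becomes roughly $\exp(-\frac\pi4e^{N/K})$. Requiring it to be below $1/N$ produces the double logarithm.

This agrees with the zero-temperature replica symmetric equations of [14]. Writing the two magnetizations as $\operatorname{erf}y$ and $\operatorname{erf}\bar y$, two of those equations read

$$\frac{1+\bar\chi^2}{(1-\chi\bar\chi)^2}=\frac{\operatorname{erf}^2\bar y}{2\gamma\alpha y^2},\qquad \bar\chi=\frac2{\gamma\sqrt\pi}\,\frac{\bar y\,e^{-\bar y^2}}{\operatorname{erf}y}.$$

If we neglect $\chi$ and replace both magnetizations by one, the remaining equations give $\bar y^2=N/2K$, and these two give $1/2y^2=v$. The same variance arises in the one-step dynamical theory of [9], as presented in [12]. Theorem 1 proves the corresponding exponent for the actual dynamics, down to the last error.

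The attenuation requires the signals $\bar\xi_j^\mu$ to stay away from zero. With Gaussian labels, $G(m)\to\sqrt{2/\pi}\,m/|m|$ as $\bar N\to\infty$. A reverberation then reduces to a Hopfield update with self-couplings, and nothing is gained. On the other hand, a neuron cannot increase all its signals without increasing its noise, since both are set by $|b_j|$. Theorem 3 shows that equal magnitudes are the best compromise. The difficulty in proving it is that correlated labels could imitate neuronal thresholds, which would escape the bound. Appendix E rules this out.

## V. Conclusions

We have determined the error-free capacity of the smaller layer of a BAM for every asymmetry. A wide second layer raises it from $N/(2\log N)$ to $N/\log\log N$, with basins of attraction of linear radius, and no independent choice of labels does better.

The gain is in the number of memories of a given length. At the smallest width that reaches $N/\log\log N$, the BAM uses about $2\log N$ weights per exactly stored bit, compared with $\log N$ for the Hopfield model. There is thus no conflict with the finding of [14] that symmetric layers are best at a fixed total number of neurons.

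We have not optimized the radius $\rho$, and we have worked only at zero temperature. Thermal noise increases the number of responsive neurons in the large layer. It remains open how much of it the $N/\log\log N$ law tolerates.

## Appendix A: Preliminary estimates

The letters $C,c$ denote positive absolute constants that may change from line to line. We take $N$ large in terms of the fixed parameters $\varepsilon$ and $\kappa$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. Such events hold for all $K$ patterns at once, so we take $\mu=1$ unless several patterns are involved. Note that $v\le2a$, and that $a\to0$ as $v\to0$.

Besides the Hoeffding and Bernstein inequalities for independent sums [20], we use the following facts. In (F2) and (F3), $b$ is a vector of independent uniform signs.

- **(F1)** The sum $X$ of $r$ entries drawn without replacement from a list of signs satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{r\lambda^2/2}$ [21].
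- **(F2)** If $n$ coordinates of $y$ have modulus at least $r$, then $\mathbb P(b\cdot y\in I)\le C(1+|I|/r)/\sqrt n$ for every interval $I$ [22].
- **(F3)** For a unit vector $y$, the distribution function of $b\cdot y$ is within $C\|y\|_\infty$ of $\Phi$, both uniformly and in $L^1(\mathbb R)$ [23].
- **(F4)** An $s\times K$ matrix of independent uniform signs has norm at most $C(\sqrt s+\sqrt K+t)$, except with probability $2e^{-t^2}$ [20, Theorem 4.4.5].
- **(F5)** A uniformly permuted list is negatively associated. Negative association is preserved under independent unions and under increasing functions of disjoint sets of coordinates [24].
- **(F6)** If $Z_1,Z_2$ are jointly Gaussian with correlation $r$, then square-integrable functions $f_1(Z_1)$ and $f_2(Z_2)$ have correlation at most $|r|$ in modulus [25].

Split $\{1,\dots,K\}$ into three fixed blocks of nearly equal size. Call $z$ *typical* if

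$$\big||z|^2-a\big|\le aN^{-1/5},\qquad \|z\|_\infty\le N^{-1/2}\log N,\tag{A1}$$

and each block contains at least $K/10$ indices with $|z_\nu|\ge1/(2\sqrt N)$. The last inequality has probability above $0.6$ for each $\nu\ne\mu$. Hence $z$ is typical w.o.p., by the Bernstein and Hoeffding inequalities.

Call a unit vector $w$ *flat* if $w_\mu=0$ and $\|w\|_\infty\le N^{-1/5}$. For typical $z$, the vector $\hat z=z/|z|$ has $\|\hat z\|_\infty\le2K^{-1/2}\log N$, so it is flat.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\kappa\in(0,1)$. Let $x$ have independent sign coordinates with $|\mathbb Ex_\nu|\le N^{-1/5}$ for $\nu\ne\mu$. For every flat $w$, every $0\le\lambda\le\log N$ and every $y$ with $y_\mu=0$,*

$$\mathbb P\big((x-\mathbb Ex)\cdot y\le-\lambda\,w\cdot y-c_0|y|\big)\ge c_\kappa e^{-(1+\kappa)\lambda^2/2},$$

*where $c_\kappa>0$ depends only on $\kappa$.*

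*Proof.* Ignore coordinate $\mu$. Let $P$ be the law of $x$, let $p=\mathbb Ex$, and let $Q$ be the product law with mean $p-\lambda w$. All coordinates of this mean are $o(1)$.

Under $Q$, the variable $X=(x-p+\lambda w)\cdot y$ is centered, with $\mathbb EX^2\ge|y|^2/2$ and $\mathbb EX^4\le C|y|^4$. Its negative part therefore has mean $\frac12\mathbb E|X|\ge c|y|$. By the Paley–Zygmund inequality, the event $E$ in the statement has $Q(E)\ge c$ for a suitable $c_0$.

We have $dQ/dP=\prod_\nu(1+r_\nu)$ with $r_\nu=-\lambda w_\nu x_\nu/(1+p_\nu x_\nu)=o(1)$. Under $P$, the variable $r_\nu$ has mean zero and variance $\lambda^2w_\nu^2/(1-p_\nu^2)$. For $q=1+\kappa/2$, Taylor expansion gives

$$\mathbb E_P(dQ/dP)^q\le e^{(q-1)(1+\kappa)\lambda^2/2}.$$

Hölder's inequality, $Q(E)^q\le P(E)^{q-1}\,\mathbb E_P(dQ/dP)^q$, finishes the proof. ∎

The next lemma holds for any real labels independent of $\xi$. Put $\lambda_\kappa=\sqrt{2(1-\kappa)\log N}$.

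**Lemma 2.** *(i) Conditionally on $z$ and $\bar\xi$, the number $n$ of fields $h_i$ in a given half-line satisfies $\operatorname{Var}n\le\mathbb En$ and $\mathbb P(n=0)\le e^{-\mathbb En}$.*

*(ii) Let $w$ be a flat vector determined by $z$ and $\bar\xi$. Then w.o.p., if the pattern is exact,*

$$\lambda_\kappa|w\cdot G'|+c_0|G'|\le F.\tag{A2}$$

*Proof.* The conditioning fixes $F$ and $G$. For each $\nu$, the coordinates $\nu$ of $x_1,\dots,x_N$ form a uniformly permuted list, and these lists are independent. By (F5) the $h_i$ are negatively associated, which gives (i).

Each single $x_i$ has conditionally independent coordinates and mean $m$. Suppose that $z$ is typical and (A2) fails. By (3) and Lemma 1, applied to $w$ or $-w$, each $h_i$ is negative with probability at least $c_\kappa N^{-1+\kappa^2}$. By (i), the pattern is then exact with probability at most $\exp(-c_\kappa N^{\kappa^2})$. ∎

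## Appendix B: The returning field

In Appendices B–D the labels are uniform signs. Let $Y$ be the $n\times K$ pattern matrix of either layer, and let $Y_S$ consist of the rows in a set $S$ of size $\delta n\ge1$. Apply (F4) with $t^2=K+2\delta n\log(e/\delta)$ and sum over $S$. We find that w.o.p., for all $S$,

$$\|Y_S\|^2\le Cn\big(a+\delta\log(e/\delta)\big).$$

In particular $\|Y\|^2\le Cn$. Moreover, flipping any fraction $\delta$ of either layer changes its overlap vector by at most $\eta(\delta)$ in norm, where

$$\eta(\delta)^2=C_1\delta\big(a+\delta\log(e/\delta)\big)\le2C_1\delta\tag{B1}$$

and $C_1$ is an absolute constant.

We first bound the number of responsive neurons in layer 2.

**Lemma 3.** *Fix a typical $z$ and a vector $u$ with $|u|\le\eta$, where $0<\eta\le1$. For a uniform sign vector $b$,*

$$\mathbb E\big[e^{|b\cdot u|/\eta}\,\mathbf 1\{|b\cdot m|\le|b\cdot u|\}\big]\le C(\eta+N^{-1/2}).$$

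*In particular, taking $u=\eta e_1$, we have $\mathbb P(|b\cdot m|\le\eta)\le C(\eta+N^{-1/2})$.*

*Proof.* Write $b\cdot u=U_1+U_2+U_3$ and $b\cdot z=Z_1+Z_2+Z_3$ according to the three blocks. Let $k$ maximize $|U_k|$, so that $|b\cdot u|\le3|U_k|$. The outcomes with $|U_k|>1/6$ contribute at most $\sum_k\mathbb E[6|U_k|e^{3|U_k|/\eta}]\le C\eta$.

On the remaining outcomes in the event, $|b\cdot m|\le1/2$, so $|Z_l|\ge1/6$ for some $l$. For each of the nine pairs $(k,l)$, choose a block different from both and condition on the signs outside it. By (F2), the conditional probability of $|b\cdot m|\le3|U_k|$ is at most $C(N^{-1/2}+|U_k|)/\sqrt a$. The pair therefore contributes at most

$$\frac C{\sqrt a}\,\mathbb E\Big[e^{3|U_k|/\eta}\big(N^{-1/2}+|U_k|\big)\mathbf 1\{|Z_l|\ge1/6\}\Big].$$

Since $\mathbb P(|Z_l|\ge1/6)\le72a$, Cauchy–Schwarz bounds this by $C(N^{-1/2}+\eta)$. ∎

**Lemma 4.** *W.o.p. there is a flat vector $w$, determined by $z$ and $\bar\xi$, such that*

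$$|F-1|\le C\sqrt a,\qquad |G'-\sqrt v\,w|\le Ca^{1/4}\sqrt v+N^{-1/12},\qquad |\hat z\cdot G'-\phi(a^{-1/2})|\le N^{-1/12}.\tag{B2}$$

*W.o.p. the vectors $w$ of two different patterns have scalar product $O(N^{-1/5})$.*

*Proof.* Condition on a typical $z$. The first bound follows from $|F-1|\le\langle|b\cdot z|\rangle$ and $\|Y\|^2\le C\bar N$.

*The mean.* Let $\Gamma=\mathbb EG'$. We claim that

$$|\Gamma-\phi(a^{-1/2})\hat z|\le N^{-1/11}.\tag{B3}$$

Estimates of this kind are known for the linear Fourier coefficients of threshold functions [26]. We give a direct proof.

Choose $\psi$ with $|\psi|\le1$ and $|\psi''|\le CN^{2/5}$ that equals $\operatorname{sgn}$ outside $[-N^{-1/5},N^{-1/5}]$. By Bessel's inequality and Lemma 3, replacing $\operatorname{sgn}$ by $\psi$ changes $\Gamma$ by at most $CN^{-1/10}$. Put $X=b\cdot m$. For $\nu\ne1$, the variable $X-b^\nu z_\nu$ is independent of the coordinate $b^\nu$, so

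$$0=\mathbb E[b^\nu\psi(X-b^\nu z_\nu)]=\mathbb E[b^\nu\psi(X)]-z_\nu\,\mathbb E\psi'(X)+O(N^{2/5}z_\nu^2).$$

By (A1), $\Gamma$ lies within $CN^{-1/10}\log N$ of the line spanned by $\hat z$.

Its component along this line is $\mathbb E[Z\operatorname{sgn}(b^1+|z|Z)]$, where $Z=b\cdot\hat z$. Restricting to $|Z|\le R$ costs at most $1/R$, and leaves a function of $Z$ with total variation $O(R)$. By (F3) with $R=N^{1/10}$, we may replace $Z$ by a standard Gaussian at a cost $O(N^{-1/10})$. The Gaussian expectation is $\phi(1/|z|)=\phi(a^{-1/2})+O(N^{-1/5})$. This proves (B3).

The third bound in (B2) follows, because $\hat z\cdot G'$ is an average of $\bar N$ independent subgaussian variables.

*The fluctuations.* Write $G'=\zeta+\langle b'd\rangle$, where $\zeta=\langle b^1b'\rangle$ and $d_j=\operatorname{sgn}(b_j\cdot m)-b_j^1$. The second term has mean $\Gamma$, and $\mathbb P(d_j\ne0)\le|z|^2\le2a$.

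For a unit vector $y$, put $V=(y\cdot b')d$. Cauchy–Schwarz gives $\mathbb E[V^2e^{|V|}]\le C\sqrt a$, and hence

$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{C\lambda^2\sqrt a}\qquad(0\le\lambda\le1).$$

Take $\lambda=a^{-1/4}\sqrt{K/\bar N}\le1$. For a large enough constant $C_2$, the probability that $\langle V\rangle-\mathbb EV$ exceeds $C_2a^{1/4}\sqrt{K/\bar N}$ is at most $e^{-3K}$. A $1/2$-net of the sphere with at most $5^K$ points then gives, w.o.p.,

$$|G'-\zeta-\Gamma|\le2C_2\,a^{1/4}\sqrt v.$$

*The direction.* The coordinates $\zeta_\nu$, $\nu\ne1$, are independent averages of $\bar N$ signs and are independent of $\xi$. So w.o.p. $|\zeta|^2=(1+O(N^{-1/5}))K/\bar N$, while $\|\zeta\|_\infty$ and $|\zeta\cdot\hat z|$ are at most $\bar N^{-1/2}\log N\le\sqrt{v/K}\log N$.

The vector $\phi(a^{-1/2})\hat z+\zeta$ thus has squared norm $v(1+O(N^{-1/5}))$ and coordinates bounded by $3\sqrt{v/K}\log N$. Its normalization $w$ is flat and satisfies (B2).

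Finally, compare patterns 1 and 2. Given $\xi^1$ and $\xi^2$, the product $z^{(1)}\cdot z^{(2)}$ is a sum of $K-2$ independent terms with mean $z^{(1)}_2/N$ and subexponential norm $O(1/N)$. By Bernstein's inequality it is $O(aN^{-1/5})$ w.o.p. In the same way $\zeta^{(1)}\cdot\zeta^{(2)}=O(vN^{-1/5})$. The mixed products are bounded like $\zeta\cdot\hat z$. ∎

Set $v_+=\max\{v,(\log N)^{-3/2}\}$. For fixed $\kappa$ and small enough $v$, (B2) implies

$$|F-1|\le\kappa,\qquad|G'-\sqrt v\,w|\le\kappa\sqrt{v_+}.\tag{B4}$$

**Lemma 5.** *Given $\varepsilon\in(0,1)$, take $\kappa$ and then $v_0$ small enough, and let $v\le v_0$. Conditionally on any typical $z$ and any $\bar\xi$ satisfying (B4),*

$$\mathbb P(h_i\le\kappa)\le e^{-(1-\varepsilon/2)/2v_+}.$$

*If $v=v_+$, then also*

$$\mathbb P(h_i<-\kappa)\ge e^{-(1+\varepsilon/2)/2v}.$$

*Proof.* By (3) and Hoeffding's inequality, the first probability is at most $\exp[-(1-2\kappa)^2/(2(1+\kappa)^2v_+)]$. For the second, apply Lemma 1 with $y=G'$ and $\lambda=(1+2\kappa)/((1-\kappa)\sqrt v)$. The factor $c_\kappa$ is absorbed when $v_0$ is small. ∎

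## Appendix C: Correction of worst-case errors

As in [6,7], we show that the dynamics reduces the errors of all nearby states at once.

**Lemma 6.** *There are absolute constants $\rho,a_0>0$ such that the following holds w.o.p. when $a\le a_0$. If one layer has error fraction $\delta\le\rho$, then the other layer has error fraction at most $Ca+\delta/2\le\rho$ after its update.*

*Proof.* Let $\tilde m$ be the overlap vector of the current layer. Since $|z|^2$ and $|\zeta|^2$ are at most $2a$, (B1) gives

$$|\tilde m-e_1|^2\le Ca+C\delta^2\log(e/\delta).$$

A neuron of the other layer, with pattern row $y$, can be wrong only if $|y\cdot(\tilde m-e_1)|\ge1$. As $\|Y\|^2\le Cn$, the fraction of such neurons is at most $C|\tilde m-e_1|^2$. Now choose $\rho$ and then $a_0$ small. ∎

For a set $S$ of $s=\delta N\ge1$ neurons of layer 1 and for $\tau\in\{1,2\}$, put

$$u=-\frac\tau N\sum_{i\in S}x_i,\qquad D=G(m+u)-G(m).$$

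The value $\tau=2$ corresponds to flipping these neurons, and $\tau=1$ to deleting them.

**Lemma 7.** *For every $\kappa\in(0,1)$ there is $\delta_1\in(0,1/16)$ such that, when $a\le\delta_1$, the following hold w.o.p.*

*(i) For $\tau=2$ and every $S$ with $\delta\le\delta_1$, fewer than $s\delta^{1/4}$ neurons have $|x_i\cdot D|>\kappa$.*

*(ii) For $\tau=1$ and one fixed $S$ of size $\lfloor N/\log^4N\rfloor$, no neuron has $|x_i\cdot D|>\kappa$.*

*Proof.* We first use the randomness of layer 2 and then that of layer 1. Let $\eta=\eta(\delta)$, and take $\delta_1$ so small that $\eta\le\sqrt\delta$.

Condition on $\xi$, with $z$ typical and $|u|\le\eta$. Define

$$T_j=\Big(1+\frac{|b_j\cdot u|}\eta\Big)\mathbf 1\{|b_j\cdot m|\le|b_j\cdot u|\}.$$

Lemma 3 gives $\mathbb Ee^{T_j}\le1+C\sqrt\delta$. Therefore $\langle T\rangle\le(C+1)\sqrt\delta$, except with probability $e^{-\bar N\sqrt\delta}\le e^{-s/\sqrt\delta}$. There are at most $e^{s\log(e/\delta)}$ sets of size $s$, so for small $\delta_1$ the total failure probability over all $S$ is at most $Ne^{-\sqrt N/2}$.

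Only neurons with $T_j\ge1$ can change sign when $m$ is replaced by $m+u$. Using (B1) for layer 2, we obtain w.o.p., for all $S$,

$$|D|^2\le C\sqrt\delta,\qquad|u\cdot D|\le2\eta\langle T\rangle\le C\eta\sqrt\delta.\tag{C1}$$

Now fix $S$ and condition instead on $\bar\xi$, $\sum_{i\in S}x_i$ and $\sum_{i\notin S}x_i$. These determine $m$, $u$ and $D$. Suppose that they satisfy (C1), $|m|\le2$ and $|u|\le1$. The averages of $x_i\cdot D$ over $S$ and over its complement are, respectively,

$$-\frac{u\cdot D}{\tau\delta}=O\Big(\sqrt{a+\delta\log(e/\delta)}\Big),\qquad\frac{(m+u/\tau)\cdot D}{1-\delta}=O(\delta^{1/4}).$$

Both have modulus at most $\kappa/2$ if $\delta_1$ is small.

Under this conditioning, the entries of each coordinate are uniformly permuted inside $S$ and inside its complement, independently for different coordinates. For a set $I$ of size $r$ contained in one of the two parts, (F1) gives

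$$\mathbb P\Big(\Big|\sum_{i\in I}x_i\cdot D\Big|>\kappa r\Big)\le2e^{-\kappa^2r/(8|D|^2)}\le2e^{-c\kappa^2r/\sqrt\delta}.\tag{C2}$$

Taking $r=1$ proves (ii).

If (i) fails, then $r=\lceil s\delta^{1/4}/4\rceil\le s$ of the offending neurons lie in the same part and have the same sign of $x_i\cdot D$. They form a set $I$ for which the event in (C2) occurs. Summing over $S$ and $I$ bounds the probability of this by

$$\sum_s2\exp\big(2s\log(e/\delta)-c\kappa^2s\delta^{-1/4}\big).$$

For small $\delta_1$, each term is at most $2\exp(-\frac c2\kappa^2N^{1/4})$. ∎

## Appendix D: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Choose $\kappa$ as in Lemma 5, then $\delta_1$ as in Lemma 7, and then $v_0$ small. By Lemma 6, after a number of steps depending only on $\varepsilon$, every $\rho$-cue has error fraction at most $\delta_1$, and this remains true afterwards.

Let $n_+=\#\{i:h_i\le\kappa\}$ and $n_-=\#\{i:h_i<-\kappa\}$. A state with error set $S$ has overlap vector $m+u$, with $\tau=2$, and receives the fields $h_i+x_i\cdot D$. By Lemma 7(i), the number $s'$ of errors after the next reverberation satisfies

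$$n_--s\delta^{1/4}\le s'\le n_++s\delta^{1/4}.\tag{D1}$$

This also holds for $s=0$. At a fixed point it gives $n_-/2\le s\le2n_+$. It remains to estimate $n_\pm$ under the conditioning of Lemma 5.

Let $U=Ne^{-(1-\varepsilon)/2v}$. If $v<v_+$, then $n_+=0$ w.o.p. Otherwise $\mathbb En_+\le Ue^{-\varepsilon/4v}\le U/4$. For $v\le1/\log N$, Markov's inequality gives $n_+\le U/2$ w.h.p. For larger $v$ we have $U\ge\sqrt N$, and the same conclusion follows from Chebyshev's inequality and Lemma 2(i).

Let $L=Ne^{-(1+\varepsilon)/2v}$. We may assume $L\ge1$, so that $v=v_+$. Then

$$\mathbb En_-\ge Le^{\varepsilon/4v}\ge\max\{4L,N^{\varepsilon/4}\}.$$

Chebyshev's inequality gives $n_-\ge2L$ w.h.p. ∎

*Proof of Theorem 2(b) and (d).* Here $v\to0$, and the hypotheses remain true with $v_+$ in place of $v$. If $n_+=0$, the pattern is exact and (D1) becomes $\delta'\le\delta^{5/4}$. Since $1/\log(5/4)<5$, the pattern is then recalled.

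Up to a term smaller than every power of $N$, Lemma 5 bounds $\mathbb P(n_+>0)$ by $Ne^{-(1-\varepsilon/2)/2v_+}$. In case (b) this is at most $N^{-\varepsilon/2}$, and Markov's inequality concludes. In case (d) it is at most $K^{-1}(NK)^{-\varepsilon/2}$, and a union bound concludes. ∎

*Proof of Theorem 2(a).* Choose $\kappa$ with $(1+\kappa)^2/(1-\kappa)^3<1+\varepsilon$, and choose $v_0$ so that (B4) holds w.o.p. for $v\le v_0$. In that range, (A2) and (B4) show that an exact pattern would require

$$\lambda_\kappa(1-\kappa)\sqrt v\le1+\kappa,$$

which contradicts the hypothesis. If $v>v_0$, then $a\ge v_0/2$. By (B2), $\hat z\cdot G'$ is then bounded below and $F$ is bounded above, so (A2) fails for $w=\hat z$. In both cases each pattern fails to be exact w.o.p. ∎

*Proof of Theorem 2(c).* By part (a) we may assume $v\le1/\log N$. The hypothesis gives $v\ge1/(4\log N)$. Fix a small $\kappa$.

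Delete the set $S$ of Lemma 7(ii), using the same $S$ for all patterns, and let $H^\mu=G(m+u)$ be the resulting vector for pattern $\mu$. These vectors do not depend on the pattern entries at the sites of $S$. By (C1), $|D|^2=o(v)$. Lemma 4 therefore shows that, w.o.p.,

$$H^\mu_\mu=1+o(1),\qquad|(H^\mu)'-\sqrt v\,w^\mu|=o(\sqrt v),$$

for some flat vectors $w^\mu$ with pairwise scalar products $o(1)$. Condition on any family $(H^\mu)$ with this property. The rows $\xi_i=(\xi_i^\nu)_\nu$, $i\in S$, remain independent and uniform.

For one $i\in S$, let $E_\mu$ be the event $\xi_i^\mu\,\xi_i\cdot H^\mu<-\kappa$. Lemma 1 gives

$$\mathbb P(E_\mu)\ge p:=e^{-(1+C\kappa)/2v}.$$

If $E_\mu$ and $E_\nu$ both occur, with $\mu\ne\nu$, then $|\xi_i\cdot((H^\mu)'\pm(H^\nu)')|\ge2$ for one of the two signs. Hoeffding's inequality yields

$$\mathbb P(E_\mu\cap E_\nu)\le p_2:=e^{-(1-\kappa)/v}.$$

For $\kappa$ small in terms of $\varepsilon$, the second moment inequality now gives

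$$\mathbb P\Big(\bigcup_\mu E_\mu\Big)\ge\frac12\min\Big\{Kp,\frac{p^2}{p_2}\Big\}\ge\frac12N^{-1+\varepsilon/4}.$$

There are $\lfloor N/\log^4N\rfloor$ independent sites in $S$, so w.h.p. some $E_\mu$ occurs at some site $i$. By Lemma 7(ii), the true field $h_i$ for that pattern is negative. ∎

*Errors on layer 2.* Given a typical $z$, the neurons of layer 2 are wrong independently. By (F3), each is wrong with probability $\Phi(-1/|z|)+O(N^{-1/5})$. Together with (A1) and Hoeffding's inequality, this gives the error fraction quoted in Sect. III B.

## Appendix E: Proof of Theorem 3

If $K<N/\log N$, then (5) is trivial, so assume $K\ge N/\log N$. Condition on the labels and discard every $b_j$ equal to zero. If none remains, w.h.p. no pattern is exact. Otherwise rescale so that $\langle|b|\rangle=\sqrt N$, which does not affect the dynamics.

### 1. Removing the common directions

The matrix $N^{-1/2}\langle bb^{\mathsf T}/|b|\rangle$ is positive semidefinite and has trace one. Let $\Pi$ be the projection onto its eigenvectors with eigenvalue above $N^{-1/4}$. Then $\Pi$ has rank at most $N^{1/4}$. Put $d_j=(1-\Pi)b_j$. By Cauchy–Schwarz,

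$$\langle|d\cdot y|\rangle\le N^{3/8}|y|\quad\text{for every }y\in\mathbb R^K.\tag{E1}$$

Define

$$\omega=\frac{\langle|d|\rangle}{\sqrt N}\le1,\qquad\ell_\mu=\langle|d^\mu|\rangle,\qquad A=G\cdot(1-\Pi)z=\langle(d\cdot z)\operatorname{sgn}(b\cdot m)\rangle.$$

Here $\omega$ and $\ell_\mu$ are deterministic. They measure the noise in layer 2 and the signal available to pattern $\mu$.

Fix a small $\kappa$, and define $\theta$ and $t>0$ by

$$\theta=\frac{(1+\kappa)\sqrt a}{\lambda_\kappa},\qquad\phi(t)=\theta t.$$

Then $c/\log N\le\theta\le C/\sqrt{\log N}$, so $t\to\infty$ and $t^2=O(\log\log N)$.

### 2. An inequality satisfied by most patterns

**Lemma 8.** *Let $\mu$ be uniform in $\{1,\dots,K\}$ and independent of $\xi$. With probability at least $1-CN^{-1/100}$,*

$$|\Pi e_\mu|+|\Pi z|\le N^{-1/10},\qquad F\ge N^{-1/100},\qquad A+t\phi(t)F\ge(1+t^2)\phi(t)\,\omega-N^{-1/40}.\tag{E2}$$

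*Proof.* The first bound follows from Markov's inequality, since $\mathbb E|\Pi e_\mu|^2\le N^{1/4}/K$ and $\mathbb E|\Pi z|^2\le N^{-3/4}$.

*Gaussian replacement.* Couple the coordinates separately by quantiles, so that $\sqrt Nz=g+\Delta$, where $g$ is a standard Gaussian vector independent of $\mu$. Given $\mu$, the $\Delta_\nu$ are independent and centered, and $\Delta_\mu=-g_\mu$. For $\nu\ne\mu$, (F3) gives $\mathbb E|\Delta_\nu|\le CN^{-1/2}$. Interpolating with the bounded fourth moment gives $\mathbb E\Delta_\nu^2\le CN^{-1/3}$. After averaging over $\mu$,

$$\mathbb E(y\cdot\Delta)^2\le CN^{-1/3}|y|^2\quad\text{for every fixed }y.\tag{E3}$$

Define $\tilde m,\tilde F,\tilde A$ by replacing $z$ with $g/\sqrt N$. Put $n_j=|b_j|/\sqrt N$, so that $\langle n\rangle=1$. The bound on the Gaussian density gives

$$\mathbb P(|b_j\cdot\tilde m|\le rn_j)\le r\qquad(r>0).\tag{E4}$$

Take $r=N^{-1/9}$ and use (E3). The signs of $b_j\cdot m$ and $b_j\cdot\tilde m$ then differ with probability at most $CN^{-1/9}$. By Cauchy–Schwarz,

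$$\mathbb E|A-\tilde A|+\mathbb E|F-\tilde F|\le CN^{-1/18}.\tag{E5}$$

If $\tilde F\le r$, then $\langle n\,\mathbf 1\{|b\cdot\tilde m|\le2rn\}\rangle\ge1/2$. By (E4), this has probability at most $4r$. Taking $r=2N^{-1/100}$ and using (E5) proves the second bound in (E2).

*Conditional mean.* Condition on $\mu$ and $\Pi g$. Then $b_j\cdot\tilde m=\beta_j+Z_j$, where $\beta_j$ is a constant and $Z_j=d_j\cdot g/\sqrt N$ is a centered Gaussian with standard deviation $\omega_j=|d_j|/\sqrt N$. We have $\tilde A+t\phi(t)\tilde F=\langle f\rangle$, where

$$f_j=Z_j\operatorname{sgn}(\beta_j+Z_j)+t\phi(t)\,|\beta_j+Z_j|.$$

For $t\ge3$, the function $\phi$ lies above its tangent at $t$ on the whole half-line:

$$\phi(r)\ge\phi(t)(1+t^2-tr)\qquad(r\ge0).$$

For $r\ge1$ this is convexity, and for $r\le1$ it follows from $(1+t^2)\phi(t)\le\phi(1)$. Hence, whatever the value of $\beta_j$,

$$\mathbb Ef_j\ge\omega_j\,\phi(\beta_j/\omega_j)+t\phi(t)|\beta_j|\ge(1+t^2)\phi(t)\,\omega_j.$$

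The resulting bound is trivial when $\omega_j=0$.

*Conditional variance.* Since $t\phi(t)\le1$, we have $\operatorname{Var}f_j\le4\omega_j^2$. By (F6), $|\operatorname{Cov}(f_j,f_l)|\le4|d_j\cdot d_l|/N$. Averaging over $j$ and $l$ and using (E1) gives $\operatorname{Var}\langle f\rangle\le4N^{-1/8}$. Chebyshev's inequality and (E5) now give the third bound in (E2). ∎

### 3. Counting the exact patterns

By Lemma 8 and Markov's inequality, w.h.p. at most $N^{199/200}$ patterns violate (E2). W.o.p. every pattern has typical $z$, and every exact pattern satisfies (A2) with $w=\hat z$. Work on these events, and consider an exact pattern $\mu$ that satisfies (E2).

By (A2), $|z\cdot G|\le|z|F/\lambda_\kappa$ and $|G'|\le F/c_0$. Since $G_\mu=F-z\cdot G$, we also have $|G|\le CF$. Thus

$$|G\cdot\Pi z|+|G\cdot\Pi e_\mu|\le CN^{-1/10}F.$$

In other words, the common directions contribute almost nothing to the signal of an exact pattern. Using $F\ge N^{-1/100}$ and $\theta\ge c/\log N$, we obtain

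$$A+N^{-1/40}\le\Big(\frac{|z|}{\lambda_\kappa}+CN^{-1/10}+N^{-3/200}\Big)F\le\theta F.$$

Insert this into the last inequality of (E2). As $\theta+t\phi(t)=(1+t^2)\phi(t)/t$, it follows that $F\ge t\omega$. On the other hand,

$$F=G\cdot(1-\Pi)e_\mu+A+G\cdot\Pi m\le\ell_\mu+2\theta F.$$

In particular $\ell_\mu>0$, which forces $\omega>0$, and

$$\ell_\mu\ge(1-2\theta)\,t\,\omega.$$

Suppose that there are $k'\ge1$ such patterns. Summing over them and applying Cauchy–Schwarz to each $d_j$ gives

$$k'(1-2\theta)\,t\,\omega\le\sum_\mu\ell_\mu\le\sqrt{k'}\,\langle|d|\rangle=\sqrt{k'N}\,\omega.$$

Therefore

$$k\le\frac N{(1-2\theta)^2t^2}+N^{199/200},$$

and this also holds when $k'=0$. Since $\theta t^2\to0$, we get $N/k\ge t^2-o(1)$. Consequently,

$$\frac kN\cdot\frac2\pi e^{-N/k}\le(1+o(1))\,\frac{\phi(t)^2}{t^2}=(1+o(1))\,\frac{(1+\kappa)^2}{1-\kappa}\cdot\frac KN\cdot\frac1{2\log N}.$$

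For small $\kappa$ this is (5). ∎
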